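# A SHORT PROOF OF STRONG CONVERGENCE OF A HYBRID METHOD FOR VARIATIONAL INEQUALITIES AND NONEXPANSIVE SEMIGROUPS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof, under the original hypotheses, of Buong's strong convergence theorem for a hybrid extragradient method. The method finds a solution of a monotone Lipschitz variational inequality that is also a common fixed point of a nonexpansive semigroup, provided such a point exists. We treat the semigroup at one fixed positive time, where Minty's lemma handles both problems at once, and then intersect a decreasing sequence of weakly compact sets. A short additional argument shows that the times $s_k$ need not approach zero: the conditions on them can be weakened to $\liminf s_k<\limsup s_k$ and $s_{k+1}-s_k\to0$.

*AMS Mathematics Subject Classification:* 47H05, 47H20, 47J25.

*Key words and phrases:* Hybrid method, extragradient method, nonexpansive semigroup, Minty's lemma.

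## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. A mapping $T:C\to C$ is nonexpansive if it is $1$-Lipschitz, and $F(T)$ stands for its fixed point set. A mapping $A:C\to H$ is monotone if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$. The variational inequality for $A$ has the solution set

$$\Omega_A=\{z\in C:\langle Az,v-z\rangle\ge0\ \text{ for all }v\in C\}.$$

A nonexpansive semigroup on $C$ is a family $\{T(s):s>0\}$ of nonexpansive mappings of $C$ into itself such that $T(s+s')=T(s)T(s')$ and every orbit $s\mapsto T(s)x$ is continuous on $(0,\infty)$. We put $T(0)=I$ and $\mathcal F=\bigcap_{s>0}F(T(s))$.

The hybrid method obtains strong convergence by projecting the starting point onto outer approximations of the solution set. It goes back to Haugazeau [5] and was developed by Solodov and Svaiter [13], Bauschke and Combettes [1], and Nakajo and Takahashi [10]. To find a point of $F(T)\cap\Omega_A$ when $A$ is monotone and Lipschitz, Nadezhkina and Takahashi [9] combined it with the extragradient step of Korpelevich [6].

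For a semigroup, Saejung [12] proved convergence of the hybrid method that uses the mapping $T(s_k)$ at step $k$, when

$$\liminf_{k}s_k=0,\qquad \limsup_{k}s_k>0,\qquad \lim_{k}(s_{k+1}-s_k)=0. \tag{1.1}$$

Buong [3] joined these two lines of work. With $T_k=T(s_k)$ and any $x_0\in H$, his algorithm reads

$$\begin{aligned}
y_k&=P_C(x_k-\lambda_kAP_Cx_k),\\
t_k&=P_C(x_k-\lambda_kAy_k),\\
z_k&=(1-\mu_k)x_k+\mu_kT_kt_k,\\
H_k&=\{z\in H:\|z_k-z\|\le\|x_k-z\|\},\\
W_k&=\{z\in H:\langle x_k-x_0,z-x_k\rangle\ge0\},\\
x_{k+1}&=P_{H_k\cap W_k}x_0,\qquad k\ge 0.
\end{aligned}\tag{1.2}$$

His main result [3, Theorem 2.5] is Theorem 2.2 below.

The delicate part of the proofs in [3, 12] concerns the semigroup. One selects a subsequence along which

$$s_k\to0\quad\text{and}\quad \frac{\|T(s_k)t_k-t_k\|}{s_k}\to0. \tag{1.3}$$

Then, following Suzuki [14], one compares $T(s)$ with about $s/s_k$ iterates of $T(s_k)$ through a telescoping sum, and applies Opial's condition. Chancelier's abstract treatment [4] also refers to [12] for this step. In [3] the variational inequality is handled separately, by Rockafellar's theorem on maximal monotonicity, and the Kadec–Klee property completes the proof. It is known that Minty's lemma can replace maximal monotonicity in such arguments; see, for example, Malitsky and Semenov [7].

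Our proof lets $s_k$ tend, along a subsequence, to a *positive* time $\tau$. The equation $T(\tau)z=z$ is then just a second monotone variational inequality, and the passage to the limit that treats $A$ treats it as well. The resulting sets of solutions are nested for $\tau=2^{-n}$, so they have a common point, and one such point forces the whole sequence to converge. This removes the selection (1.3), the telescoping sum, Opial's condition, maximal monotonicity and the Kadec–Klee property. The preliminary estimates, Steps 1 and 2 below, are condensed forms of standard ones [1, 9, 10]; the form of Step 1 with an arbitrary test point is familiar from Nemirovski [11].

Section 2 contains the proof. In Section 3 we apply it to a single mapping and use it to weaken (1.1).

## 2. Main results

We take two textbook facts for granted. First, the projection onto a nonempty closed convex set $D\subset H$ is nonexpansive and satisfies

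$$\langle x-P_Dx,\,v-P_Dx\rangle\le0\qquad(x\in H,\ v\in D). \tag{2.1}$$

Second, closed convex subsets of $H$ are weakly closed, and the bounded ones are weakly compact and weakly sequentially compact.

Our only lemma is classical. Part (i) is Minty's lemma [8], and the use of monotonicity as in (ii) goes back to Browder [2].

**Lemma 2.1.** (i) *If $B:C\to H$ is monotone and continuous, then*

$$\Omega_B=\{z\in C:\langle Bv,z-v\rangle\le0\ \text{ for all }v\in C\}.$$

*In particular, $\Omega_B$ is closed and convex.*

(ii) *If $T:C\to C$ is nonexpansive, then $I-T$ is monotone and $F(T)=\Omega_{I-T}$.*

*Proof.* (i) For $z\in\Omega_B$ and $v\in C$, monotonicity gives $\langle Bv,z-v\rangle\le\langle Bz,z-v\rangle\le0$. Conversely, let $z$ belong to the right-hand side and let $w\in C$. Take $v=z+\theta(w-z)$ with $0<\theta\le 1$, divide by $\theta$ and let $\theta\to0$. This gives $\langle Bz,w-z\rangle\ge0$.

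(ii) Monotonicity follows from $\langle Tx-Ty,x-y\rangle\le\|x-y\|^2$. Clearly $F(T)\subset\Omega_{I-T}$. If $z\in\Omega_{I-T}$, the test point $v=Tz$ gives $-\|z-Tz\|^2\ge0$. $\square$

**Theorem 2.2** (Buong [3]). *Let $A:C\to H$ be monotone and $L$-Lipschitz, and let $\{T(s):s>0\}$ be a nonexpansive semigroup on $C$ with $S:=\mathcal F\cap\Omega_A\ne\emptyset$. Suppose that*

$$0<a\le\lambda_k\le b<1/L,\qquad 0<c\le\mu_k\le1,$$

*and that the numbers $s_k>0$ satisfy (1.1). Then, for every $x_0\in H$, algorithm (1.2) is well defined, and $\{x_k\}$, $\{y_k\}$ and $\{z_k\}$ converge strongly to $p=P_Sx_0$.*

*Proof.* By Lemma 2.1, $S$ is closed and convex, so $p$ exists.

*Step 1. The basic inequality.* Suppose $x_k$ is defined, and put $d_k=\|x_k-y_k\|^2+\|y_k-t_k\|^2$. For $v\in C$, (2.1) gives

$$\begin{aligned}
\langle x_k-t_k,v-t_k\rangle&\le\lambda_k\langle Ay_k,v-t_k\rangle,\\
\langle x_k-y_k,t_k-y_k\rangle&\le\lambda_k\langle AP_Cx_k,t_k-y_k\rangle.
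\end{aligned}$$

Adding these and using $2\langle f,g\rangle=\|f\|^2+\|g\|^2-\|f-g\|^2$ on the left, we get

$$\|t_k-v\|^2-\|x_k-v\|^2+d_k\le2\lambda_k\langle Ay_k,v-y_k\rangle+2\lambda_k\langle AP_Cx_k-Ay_k,t_k-y_k\rangle.$$

The first term on the right is at most $2\lambda_k\langle Av,v-y_k\rangle$, by monotonicity. The second is at most $bLd_k$, because $\|P_Cx_k-y_k\|\le\|x_k-y_k\|$. Hence

$$(1-bL)d_k+2\lambda_k\langle Av,y_k-v\rangle\le\|x_k-v\|^2-\|t_k-v\|^2\qquad(v\in C). \tag{2.2}$$

Since $\langle Ap,y_k-p\rangle\ge0$ and $\|T_kt_k-p\|\le\|t_k-p\|$, the choice $v=p$ yields

$$0\le(1-bL)d_k\le\|x_k-p\|^2-\|T_kt_k-p\|^2. \tag{2.3}$$

*Step 2. The residuals tend to zero.* The point $z_k$ lies on the segment from $x_k$ to $T_kt_k$, so (2.3) shows that $p\in H_k$. If also $p\in W_k$, then $H_k\cap W_k$ is nonempty, closed and convex. Thus $x_{k+1}$ is defined, and $p\in W_{k+1}$ by (2.1). As $W_0=H$, induction shows that every $x_k$ is defined and that $p\in W_k$ for all $k$.

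The inequality defining $W_k$ can be rewritten as

$$\|w-x_k\|^2\le\|w-x_0\|^2-\|x_k-x_0\|^2\qquad(w\in W_k). \tag{2.4}$$

Taking $w=p$ and $w=x_{k+1}$, we see that $\|x_k-x_0\|$ is bounded and nondecreasing, with limit $r$ say, and that $x_{k+1}-x_k\to0$. Since $x_{k+1}\in H_k$,

$$c\|T_kt_k-x_k\|\le\|z_k-x_k\|\le2\|x_{k+1}-x_k\|\to0.$$

As $\{x_k\}$ is bounded, (2.3) now gives $d_k\to0$. Therefore

$$y_k-x_k\to0,\qquad t_k-x_k\to0,\qquad z_k-x_k\to0,\qquad t_k-T_kt_k\to0. \tag{2.5}$$

*It suffices to show that $S$ meets the ball* $D=\{z:\|z-x_0\|\le r\}$. Indeed, in that case $\|p-x_0\|\le r$, and (2.4) gives

$$\|p-x_k\|^2\le r^2-\|x_k-x_0\|^2\to0.$$

Then $y_k\to p$ and $z_k\to p$ by (2.5).

*Step 3. One fixed time.* Let $\liminf s_k<\tau<\limsup s_k$. We claim that $\{x_k\}$ has a weak cluster point in

$$K(\tau)=D\cap\Omega_A\cap F(T(\tau)).$$

There are infinitely many $k$ with $s_k\le\tau<s_{k+1}$, and along them $s_k\to\tau$ because $s_{k+1}-s_k\to0$. (This observation appears in [15].) Along a further subsequence, $x_k\rightharpoonup q\in D$. By (2.5), $y_k$ and $t_k$ have the same weak limit, so $q\in C$.

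Fix $v\in C$. By (2.2) and the monotonicity of $I-T_k$, respectively,

$$\begin{aligned}
\langle Av,\,y_k-v\rangle&\le\frac{\|x_k-v\|^2-\|t_k-v\|^2}{2\lambda_k},\\
\langle v-T_kv,\,t_k-v\rangle&\le\langle t_k-T_kt_k,\,t_k-v\rangle.
\end{aligned}$$

Both right-hand sides tend to $0$, by (2.5), boundedness and $\lambda_k\ge a$. Along our subsequence $T_kv\to T(\tau)v$ in norm, so in the limit

$$\langle Av,q-v\rangle\le0\qquad\text{and}\qquad\langle v-T(\tau)v,q-v\rangle\le0.$$

Since $v\in C$ was arbitrary, Lemma 2.1 gives $q\in K(\tau)$.

*Step 4. All times.* By (1.1) and Step 3, the sets $K(2^{-n})$ are nonempty for all large $n$. They are bounded, and by Lemma 2.1 they are closed and convex, hence weakly compact. They decrease with $n$, because $T(2\tau)=T(\tau)^2$. So they have a common point. This point lies in $D\cap\Omega_A$ and is fixed by $T(s)$ for every dyadic rational $s>0$, hence for every $s>0$ by continuity of its orbit. Thus $S$ meets $D$. $\square$

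**Remark 2.3.** The proof never uses continuity of the orbits at $s=0$. The telescoping estimate in [3] appeals to it, although it does not follow from the definition adopted there and here. For example, one may take $T(s)=P_E$ for all $s>0$, where $E$ is a nonempty proper closed convex subset of $C$.

## 3. Applications

We first recover [3, Theorem 3.1]. A constant family $T(s)=T$ is a semigroup only when $T^2=T$, so we appeal to the proof of Theorem 2.2 rather than to its statement.

**Theorem 3.1.** *Let $A$, $\{\lambda_k\}$ and $\{\mu_k\}$ be as in Theorem 2.2, and let $T:C\to C$ be nonexpansive with $S:=F(T)\cap\Omega_A\neq\emptyset$. Then the sequences $\{x_k\}$, $\{y_k\}$ and $\{z_k\}$ given by (1.2) with $T_k=T$ converge strongly to $P_Sx_0$.*

*Proof.* Steps 1 and 2 require only that each $T_k$ be nonexpansive and fix $P_Sx_0$. The limiting argument of Step 3, with $T$ in place of $T(\tau)$, applies to any weakly convergent subsequence of $\{x_k\}$. It gives a point of $S\cap D$. $\square$

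The cases $T=I$ and $A=0$ are Theorems 3.2 and 3.3 of [3].

The assumption $\liminf s_k=0$ is indispensable for (1.3), but we used it only in Step 4. It can be removed by changing that step. The resulting condition on the times is the one used by Suzuki [15] for Mann-type iterations on compact convex sets.

**Theorem 3.2.** *Theorem 2.2 remains true, with its other hypotheses unchanged, if (1.1) is replaced by*

$$\liminf_k s_k<\limsup_k s_k,\qquad\lim_k(s_{k+1}-s_k)=0. \tag{3.1}$$

*Proof.* Steps 1–3 apply without change. For each $\tau$ in the interval $J=(\liminf s_k,\limsup s_k)$, choose a weak cluster point $q_\tau\in K(\tau)$ of $\{x_k\}$. By Step 2, it is enough to show that one of these points belongs to $\mathcal F$.

Let $\sigma,\tau\in J$ with $\tau/\sigma$ irrational. If $s=n\tau-m\sigma>0$ with integers $m,n\ge1$, then $T(s)q_\sigma=T(n\tau)q_\sigma$ and $q_\tau=T(n\tau)q_\tau$. Hence $\|T(s)q_\sigma-q_\tau\|\le\|q_\sigma-q_\tau\|$. Such numbers $s$ are dense in $(0,\infty)$, because the positive multiples of an irrational number are dense modulo $1$. By continuity and the triangle inequality,

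$$\|T(s)q_\sigma-q_\sigma\|\le2\|q_\sigma-q_\tau\|\qquad\text{for all }s>0. \tag{3.2}$$

(This is a quantitative form of Suzuki's identity $F(T(\sigma))\cap F(T(\tau))=\mathcal F$ for irrational $\tau/\sigma$; see [16].)

All the points $q_\tau$ lie in the closed linear span of $\{x_k\}$, whose norm topology has a countable base. For each basic open set $U$ such that $\{\tau\in J:q_\tau\in U\}$ is countable, discard these indices $\tau$. Only countably many indices are discarded in all, so some $\sigma\in J$ remains. Every neighbourhood of $q_\sigma$ then contains $q_\tau$ for uncountably many $\tau$, and so for some $\tau$ with $\tau/\sigma$ irrational. Thus the right-hand side of (3.2) can be made arbitrarily small, and $q_\sigma\in\mathcal F$. $\square$

The strict inequality in (3.1) cannot be omitted. Let $C=H=\mathbb R^2$ and $A=0$, let $T(s)$ be the rotation through the angle $s$, and take $s_k=2\pi$. Then $S=\{0\}$, while $x_k=x_0$ for every $k$.

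## References

1. H.H. Bauschke and P.L. Combettes, *A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces,* Math. Oper. Res. **26** (2001), 248–264.
2. F.E. Browder, *Fixed-point theorems for noncompact mappings in Hilbert space,* Proc. Nat. Acad. Sci. USA **53** (1965), 1272–1276.
3. N. Buong, *Strong convergence of a method for variational inequality problems and fixed point problems of a nonexpansive semigroup in Hilbert spaces,* J. Appl. Math. & Informatics **29** (2011), 61–74.
4. J.-P. Chancelier, *A note on strong convergence to common fixed points of nonexpansive mappings in Hilbert spaces,* arXiv:0909.3393.
5. Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes,* Thèse, Université de Paris, 1968.
6. G.M. Korpelevich, *The extragradient method for finding saddle points and other problems,* Ekonomika i Mat. Metody **12** (1976), 747–756.
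7. Yu.V. Malitsky and V.V. Semenov, *A hybrid method without extrapolation step for solving variational inequality problems,* J. Global Optim. **61** (2015), 193–202; arXiv:1501.07298.
8. G.J. Minty, *Monotone (nonlinear) operators in Hilbert space,* Duke Math. J. **29** (1962), 341–346.
9. N. Nadezhkina and W. Takahashi, *Strong convergence theorem by a hybrid method for nonexpansive mappings and Lipschitz-continuous monotone mappings,* SIAM J. Optim. **16** (2006), 1230–1241.
10. K. Nakajo and W. Takahashi, *Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups,* J. Math. Anal. Appl. **279** (2003), 372–379.
11. A. Nemirovski, *Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems,* SIAM J. Optim. **15** (2004), 229–251.
12. S. Saejung, *Strong convergence theorems for nonexpansive semigroups without Bochner integrals,* Fixed Point Theory Appl. **2008**, Article ID 745010.
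13. M.V. Solodov and B.F. Svaiter, *Forcing strong convergence of proximal point iterations in a Hilbert space,* Math. Program. **87** (2000), 189–202.
14. T. Suzuki, *On strong convergence to common fixed points of nonexpansive semigroups in Hilbert spaces,* Proc. Amer. Math. Soc. **131** (2003), 2133–2136.
15. T. Suzuki, *Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals,* J. Math. Anal. Appl. **305** (2005), 227–239.
16. T. Suzuki, *The set of common fixed points of a one-parameter continuous semigroup of mappings is $F(T(1))\cap F(T(\sqrt2))$,* arXiv:math/0408329.
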